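# A Short Proof of Exactness for the Collective Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the feedback particle filter (FPF) that Kim, Taghvaei, Chen and Mehta designed to track $M$ agents from unlabeled observations. Their main result says that the conditional law of a particle solves the collective filtering equation, and therefore equals the collective filter. A shorter proof is given: after one regrouping of the control terms, the equation is read off from Itô's formula, with no density and no Fokker–Planck equation. As in the original, the particle process is assumed to exist (here with locally bounded controls and gain derivative), and the identification with the filter presupposes uniqueness for the equation. As a supplement, uniqueness is proved among solutions under which the observation function is sub-Gaussian, provided the drift is Lipschitz and the diffusion matrix has bounded second derivatives.

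**Keywords.** Collective inference, feedback particle filter, exactness.

## 1. Introduction

Measurements of a population often arrive without labels, as with radar returns from many targets or anonymized health records. Collective inference gives up on matching measurements to agents and estimates the distribution of the hidden states instead [2, 3].

Kim, Taghvaei, Chen and Mehta [1] derived a continuous-time filtering equation for this problem and extended the FPF of [4] to it. Their main result [1, Prop. 4] is that this FPF is exact. Their proof writes the stochastic Fokker–Planck equation of the particle density in coordinates. It then merges two double sums into an iterated divergence, substitutes two Poisson equations, and cancels three remaining terms. It appears to be the only proof available for the collective filter; see [9] for a survey.

The aim of this note is to prove the same result without that calculation. The feedback is split into three parts. Two of them are the two correction terms of the filtering equation, by the definition of the controls. The third is a Langevin generator along the gain, which has mean zero under the current law. The argument uses one derivative of the gain and none of the second control. It needs no density and no growth conditions. Like the original, it takes the existence of the process as given, and its last step uses uniqueness for the filtering equation.

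The two other long computations in [1] are also shortened. Centering the likelihood gives the one-step expansion behind the filtering equation in a few lines, assuming only a second moment of the observation function. The linear-Gaussian filter follows from exactness without any matrix inversion, as long as its Riccati equation has a solution. Uniqueness is not addressed in [1], so a sufficient condition and a counterexample are added. The main proof uses none of these complements.

The ingredients come from the single-agent theory. The weak formulation, and the device of testing the Poisson equation against $K\cdot\nabla f$, are taken from Laugesen, Mehta, Meyn and Raginsky [5] and Zhang, Taghvaei and Mehta [6]. For $M=1$ the proof below reduces to theirs, and no improvement is claimed in that case. Reich [7, Remark 4.6] observed that noise along the gain can be traded for a drift. Pathiraja, Reich and Stannat [8] use a separate vector field for the quadratic term, as is done here. Their short proof concerns a different Stratonovich equation, whose Itô form requires differentiating the gain with respect to the density. What is added here is the splitting (7), which makes the collective case as short as the single-agent case.

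Section 2 fixes the model and Section 3 derives the filtering equation. Section 4 contains the main result, Proposition 2. Proofs are collected in the Appendix, the main one in A.2.

## 2. Problem formulation

### 2.1. Dynamic model

1. The states $X^1,\dots,X^M$ are independent copies of a diffusion in $\mathbb R^d$,
$$dX_t=a(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0\sim\pi_0,$$
with $a\in C^1$ and $\sigma\in C^2$. Its semigroup is $P_t$ and its generator is $\mathcal Af=a\cdot\nabla f+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f)$.

2. Agent $j$ emits a scalar observation $dZ^j_t=h(X^j_t)\,dt+\sigma_w\,dW^j_t$, where $h\in C^2$ and $\sigma_w>0$. The Wiener processes $W^j$ are independent of each other and of the states.

3. The increments of the observations are received without their labels.

### 2.2. Collective filtering problem

The filter uses three symmetric statistics, called the *data*:
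$$\hat Z_t=\frac1M\sum_jZ^j_t,\qquad \hat V_t\,dt=d\langle\hat Z\rangle_t,\qquad (V_t+\hat V_t)\,dt=\frac1M\sum_jd\langle Z^j\rangle_t .$$
Following [1], $V$ and $\hat V$ are kept general. It is only assumed that, in a filtration $\{\mathcal F_t\}$ satisfying the usual conditions,
$$d\hat Z_t=b_t\,dt+dN_t,\qquad d\langle N\rangle_t=\hat V_t\,dt,$$
where $N$ is a continuous local martingale and $b,V,\hat V$ are predictable with locally bounded paths. This covers the model above and its $M=\infty$ limit.

**Notation:** Write $\mu(f)=\int f\,d\mu$. For a probability measure $\mu$ with $\mu(h^2)<\infty$, set
$$g^\mu=\tfrac12\big(h-\mu(h)\big)^2,\qquad \eta^\mu=\frac{h-\mu(h)}{\sigma_w^2},\qquad \gamma^\mu=\frac{g^\mu-\mu(g^\mu)}{\sigma_w^2}.$$
Also set
$$c_t=\frac{V_t+\hat V_t}{\sigma_w^2}-1,\qquad \alpha_t=\frac12\Big(1-\frac{V_t}{\sigma_w^2}\Big)=\frac{\hat V_t}{2\sigma_w^2}-\frac{c_t}2. \tag{1}$$

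## 3. Collective Bayesian filtering

### 3.1. Discrete time case

Let $\mathsf P$ be the joint law of state and observation, with state marginal $\mu$. Let $q$ be the empirical law of the observations. On finite spaces, the collective update [1, 3] minimizes the relative entropy $\mathsf D(\tilde{\mathsf P}\,|\,\mathsf P)$ over joint laws $\tilde{\mathsf P}$ with observation marginal $q$.

By the chain rule, this entropy is a constant plus $\sum_zq(z)\,\mathsf D\big(\tilde{\mathsf P}(\cdot|z)\,\big|\,\mathsf P(\cdot|z)\big)$. The minimizer therefore keeps the conditional laws of $\mathsf P$, and its state marginal is
$$\mu^+=\sum_z q(z)\,\mathsf P(\cdot\,|\,z). \tag{2}$$
This average of ordinary posteriors is Jeffrey's rule [10]. The same formula defines the update on general spaces.

### 3.2. Continuous time case

Apply (2) to the increments $\Delta Z^1,\dots,\Delta Z^M$ over a step $\Delta t$, with likelihood $\mathcal N(h(x)\Delta t,\sigma_w^2\Delta t)$, and then propagate by $P_{\Delta t}$. The next statement, proved in A.1, is a precise form of the expansion behind [1, Prop. 2].

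**Proposition 1.** *Let $\mu(h^2)<\infty$ and $f\in C_c^\infty$. As $\Delta t\to0$ with $\max_j|\Delta Z^j|=O(\sqrt{\Delta t})$,*
$$\begin{aligned}\mu^+(P_{\Delta t}f)-\mu(f)={}&\mu(\mathcal Af)\,\Delta t+\mu(\eta^\mu f)\big(\Delta\hat Z-\mu(h)\Delta t\big)\\&+\mu(\gamma^\mu f)\Big(\frac1{M\sigma_w^2}\sum_j(\Delta Z^j)^2-\Delta t\Big)+o(\Delta t).\end{aligned}$$

**Filtering equation:** The corresponding evolution equation is that of [1], in weak form: for all $f\in C_c^\infty$,
$$d\pi_t(f)=\pi_t(\mathcal Af)\,dt+\pi_t(\eta^{\pi_t}f)\big(d\hat Z_t-\pi_t(h)\,dt\big)+c_t\,\pi_t(\gamma^{\pi_t}f)\,dt. \tag{3}$$
A *solution* is an adapted, weakly continuous process of probability measures that satisfies (3) and has $\pi_t(h^2)$ locally bounded in $t$. The *collective filter* is the solution started from $\pi_0$. As in [1], the equation is identified from one step of the recursion. Convergence of the iterated recursion is neither claimed nor used.

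**Remark 1.** In the model of Section 2.1, each $Z^j$ has quadratic variation $\sigma_w^2t$. Hence $c_t\equiv0$ for every $M$, and not only in the cases $M=1$ and $M=\infty$ noted in [1]. The last term of (3), and the control $u$ below, matter only for more general data. Both are retained.

## 4. Collective Feedback Particle Filter

### 4.1. Euclidean setting

Let $X_0^i\sim\bar\pi_0$ and a Wiener process $B^i$ be independent of each other and of $\mathcal F_\infty$. Let $\bar\pi_t$ be the conditional law of the particle $X_t^i$ given $\mathcal F_t$. Abbreviate $\bar h_t=\bar\pi_t(h)$, $\eta_t=\eta^{\bar\pi_t}$ and $\gamma_t=\gamma^{\bar\pi_t}$.

**Feedback particle filter:** With all functions evaluated at $X_t^i$, the algorithm of [1] is
$$dX^i_t=a\,dt+\sigma\,dB^i_t+K_t\circ\big(d\hat Z_t-\alpha_th\,dt-(1-\alpha_t)\bar h_t\,dt\big)+c_tu_t\,dt. \tag{4}$$
As in [1, App. A.4], $K_t\circ d\hat Z_t$ stands for $K_t\,d\hat Z_t+\frac12\hat V_t(K_t\cdot\nabla)K_t\,dt$. The vector fields $K_t$ and $u_t$ are any distributional solutions of the Poisson equations
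$$\begin{aligned}-\nabla\cdot(\bar\pi_tK_t)&=\bar\pi_t\eta_t,\\ -\nabla\cdot(\bar\pi_tu_t)&=\tfrac12\nabla\cdot\big(\bar\pi_tK_t(h-\bar h_t)\big)+\bar\pi_t\gamma_t.\end{aligned} \tag{5}$$

The existence and regularity of these objects are left implicit in [1]. Here the FPF is called *admissible* if:

- (4) has a strong solution, with $K$ and $u$ predictable for $\{\mathcal F_t\}$ and $K_t\in C^1$;
- almost surely, $K$, $\nabla K$, $u$ and $\bar\pi_t(h^2)$ are bounded on bounded sets of $(t,x)$, which holds for instance if they are continuous.

The main result, [1, Prop. 4], is proved in A.2.

**Proposition 2 (exactness).** *For an admissible FPF (4)–(5), the conditional law $\bar\pi$ solves (3). Consequently, if $\bar\pi_0=\pi_0$ and (3) determines the collective filter $\pi$ uniquely, then almost surely $\bar\pi_t=\pi_t$ for all $t\ge0$.*

**Remark 2.** The uniqueness proviso is not a new restriction. The proof in [1] ends once (3) is obtained, and its conclusion $\bar\pi=\pi$ rests on the same proviso. Uniqueness within any class containing $\pi$ and $\bar\pi$ is enough.

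**Uniqueness:** Call a solution *sub-Gaussian* if, almost surely, for each $T$ there is $\varepsilon>0$ with $\sup_{t\le T}\pi_t(e^{\varepsilon h^2})<\infty$. If $h$ is bounded, every solution is sub-Gaussian. The following supplement is proved in A.3.

**Proposition 3.** *Suppose $a$ is Lipschitz and $\sigma\sigma^\top$ has bounded second derivatives. Then (3) has at most one sub-Gaussian solution with a given initial value.*

**Remark 3.** For general data, some such condition is necessary. Take $d=1$, $a=-x^3$, $\sigma=0$, $h=x$, $\sigma_w=1$, $\hat Z=0$ and $V=5$. Then $c=4$, so these data do not come from Section 2.1. For even measures, (3) reads
$$\tfrac d{dt}\pi_t(f)=\pi_t(-x^3f'+2x^2f)-2\pi_t(x^2)\,\pi_t(f).$$
Let $\nu_t$ put mass $t$ at each of the points $\pm(2t)^{-1/2}$ for $t>0$, and let $\nu_t=0$ for $t\le0$. Differentiation gives $d\nu_t(f)=\nu_t(-x^3f'+2x^2f)\,dt$ for $f\in C_c^\infty$ and for $f=1$.

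By the quotient rule, the normalizations of $\int_0^1\nu_{t+s}\,ds$ and $\int_{-1}^1\nu_{t+s}\,ds$ both solve (3). They have densities and bounded second moments, and they agree at $t=0$. For $0<t\le1$, only the first has compact support.

### 4.2. Linear-Gaussian case

Let $a(x)=Ax$, $\sigma=Q^{1/2}$, $h(x)=Hx$ and $\pi_0=\mathcal N(m_0,\Sigma_0)$. With $K_t=\Sigma_tH^\top/\sigma_w^2$, the collective Kalman–Bucy equations of [1, Prop. 3] are
$$\begin{aligned}dm_t&=Am_t\,dt+K_t(d\hat Z_t-Hm_t\,dt),\\ \dot\Sigma_t&=A\Sigma_t+\Sigma_tA^\top+Q-2\alpha_tK_tH\Sigma_t.\end{aligned} \tag{6}$$
If $V_t\le\sigma_w^2$, as in Section 2.1, the second line is a standard Riccati equation and has a global solution. The next result is deduced from exactness in A.4.

**Proposition 4.** *Suppose (6) has a global solution. Then $\mathcal N(m_t,\Sigma_t)$ is the conditional law of an admissible FPF with gain $K_t$ and $u_t=0$. It is also the unique sub-Gaussian solution of (3) started from $\pi_0$.*

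## Appendix A. Proofs of the propositions

### A.1. Proof of Proposition 1

For a single increment $\Delta Z$, introduce the centered variables
$$\xi=\frac{\Delta Z-\mu(h)\Delta t}{\sigma_w\sqrt{\Delta t}},\qquad r(x)=\frac{\sqrt{\Delta t}}{\sigma_w}\big(h(x)-\mu(h)\big).$$
As a function of $x$, the likelihood is proportional to $e^{\xi r-r^2/2}$. Since $\xi$ stays bounded, the second and third derivatives of this expression in $r$ are uniformly bounded. Hence
$$e^{\xi r-r^2/2}=1+\xi r+\tfrac12(\xi^2-1)r^2+O\big(\min(r^2,|r|^3)\big).$$
The remainder is $o(\Delta t)$ in $L^1(\mu)$ by dominated convergence. Because $\mu(r)=0$, the normalizing constant is $1+\frac12(\xi^2-1)\mu(r^2)+o(\Delta t)$. Up to $o(\Delta t)$ in $L^1(\mu)$, the density of the posterior with respect to $\mu$ is therefore
$$1+\xi r+\tfrac12(\xi^2-1)\big(r^2-\mu(r^2)\big)=1+\eta^\mu\big(\Delta Z-\mu(h)\Delta t\big)+\gamma^\mu(\xi^2-1)\Delta t.$$
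Substitute $\xi^2\Delta t=(\Delta Z)^2/\sigma_w^2+o(\Delta t)$ and average over the $M$ increments. This expresses $\mu^+(f)-\mu(f)$ as the last two terms of the claimed expansion, up to $o(\Delta t)$.

Finally, $\mu^+\to\mu$ in total variation, and $(P_{\Delta t}f-f)/\Delta t\to\mathcal Af$ boundedly and pointwise by Dynkin's formula. Hence $\mu^+(P_{\Delta t}f-f)=\mu(\mathcal Af)\Delta t+o(\Delta t)$. ∎

### A.2. Proof of Proposition 2

Suppress the index $t$ and set
$$D=K\cdot\nabla,\qquad w=u+\tfrac12(h-\bar h)K,\qquad dI=d\hat Z-\bar h\,dt.$$
By the second expression for $\alpha$ in (1), the FPF (4) is the Itô equation
$$dX^i=a\,dt+\sigma\,dB^i+K\,dI+c\,w\,dt+\tfrac12\hat V\,(D-\eta)K\,dt. \tag{7}$$
The Poisson equations (5) say that, for each time and each realization of the data,
$$\bar\pi(D\phi)=\bar\pi(\eta\phi),\qquad \bar\pi(w\cdot\nabla\phi)=\bar\pi(\gamma\phi) \tag{8}$$
for all $\phi\in C_c^\infty$, and hence, by mollification, for all $\phi\in C_c^1$.

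Let $f\in C_c^\infty$. Since $D(Df)=(DK)\cdot\nabla f+K^\top(\nabla^2f)K$, Itô's formula gives
$$df(X^i)=\mathcal Af\,dt+Df\,dI+c\,w\cdot\nabla f\,dt+\tfrac12\hat V\,(D-\eta)Df\,dt+\nabla f\cdot\sigma\,dB^i. \tag{9}$$
Average (9) over $(X_0^i,B^i)$. By (8) with $\phi=f$, the first three terms become the three terms of (3). The fourth vanishes by (8) with $\phi=Df\in C_c^1$. The fifth has mean zero.

To justify the averaging, note that $f$ has compact support. By admissibility, the integrands in (9), together with $b$ and $\hat V$, are bounded before $\{\mathcal F_t\}$-stopping times that increase to infinity. For bounded integrands, averaging over $(X_0^i,B^i)$ commutes with the $dt$ and $dN$ integrals and annihilates the $dB^i$ integral. This follows from independence for elementary integrands, and from the Itô isometry and Fubini's theorem in general.

Thus $\bar\pi$, which is weakly continuous because $X^i$ is continuous, solves (3). If $\bar\pi_0=\pi_0$, uniqueness gives $\bar\pi=\pi$. ∎

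### A.3. Proof of Proposition 3

The argument is the classical semigroup estimate for bounded $h$ (cf. Kunita [11]), combined with a truncation. One external result is used. If $a$ is Lipschitz and $\sigma\sigma^\top$ is $C^2$ with bounded second derivatives, then the closure of $(\mathcal A,C_c^\infty)$ generates a Feller semigroup $P_t$ on $C_0(\mathbb R^d)$ [12, Ch. 8, Thm. 2.5].

Let $\pi,\pi'$ be sub-Gaussian solutions with $\pi_0=\pi_0'$. Fix $n$ and put
$$\tau=n\wedge\inf\big\{t:\ |b_t|+|V_t|+\hat V_t+(\pi_t+\pi'_t)(e^{h^2/n})>n\big\}.$$
These stopping times tend to infinity with $n$. It therefore suffices to show that
$$\rho(t):=\sup\big\{\|(\pi_t-\pi'_t)(f)\,1_{t<\tau}\|_{L^2}:\ f\in C_c^\infty,\ |f|\le1\big\}$$
vanishes. Note that $\rho\le2$. By bounded convergence, the supremum is unchanged if all continuous $f$ with $|f|\le1$ are allowed. Below, $C$ depends only on $n$ and $\sigma_w$.

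**Semigroup form:** Write (3) as
$$d\pi_t(f)=\pi_t(\mathcal Af)\,dt+F(\pi_t,f)\,dN_t+G_t(\pi_t,f)\,dt.$$
Here $F$ and $G_t$ are polynomials in the moments $\pi_t(fh^k)$ and $\pi_t(h^k)$, with $k\le1$ for $F$ and $k\le2$ for $G_t$. Before $\tau$ and for $|f|\le1$, these moments and the coefficients are bounded by $C$. Since $F$ and $G_t$ are linear in $f$, the stopped equation extends to the domain of the closure of $\mathcal A$.

Given $f\in C_c^\infty$, put $f_s=P_{t-s}f$, so that $\partial_sf_s=-\mathcal Af_s$. Telescope $\pi_{s\wedge\tau}(f_s)$ along partitions of $[0,t]$ with vanishing mesh. On $\{t<\tau\}$ the generator terms cancel in the limit, leaving
$$\pi_t(f)=\pi_0(P_tf)+\int_0^{t\wedge\tau}F(\pi_s,f_s)\,dN_s+\int_0^{t\wedge\tau}G_s(\pi_s,f_s)\,ds. \tag{10}$$
The same holds for $\pi'$.

**Truncation:** Clip $h$ at $\pm L$, with $L\ge1$, and use $|h|^k1_{|h|>L}\le Ce^{-L^2/(2n)}e^{h^2/n}$. For continuous $\phi$ with $|\phi|\le1$ and for $k\le2$, this gives
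$$\|(\pi_s-\pi'_s)(\phi h^k)\,1_{s<\tau}\|_{L^2}\le L^k\rho(s)+Ce^{-L^2/(2n)}.$$
Subtract the two versions of (10). The Itô isometry and Minkowski's inequality yield
$$\rho(t)\le CL\Big(\int_0^t\rho(s)^2ds\Big)^{1/2}+CL^2\int_0^t\rho(s)\,ds+Ce^{-L^2/(2n)}. \tag{11}$$
Choose $\kappa$ with $C\big((2\kappa)^{-1/2}+\kappa^{-1}\big)\le\frac12$, and let $\theta=\sup_te^{-\kappa L^2t}\rho(t)$. Then (11) gives $\theta\le\frac12\theta+Ce^{-L^2/(2n)}$, so
$$\rho(t)\le2C\exp\Big(L^2\big(\kappa t-\tfrac1{2n}\big)\Big).$$
Letting $L\to\infty$ shows that $\rho=0$ on $[0,t_0)$, where $t_0=1/(2n\kappa)$. The function $\rho(t_0+\cdot)$ then satisfies (11) with the same constants. Iterating gives $\rho\equiv0$. ∎

### A.4. Proof of Proposition 4

Put $X_t^i=m_t+Y_t$, where
$$dY_t=(A-\alpha_tK_tH)Y_t\,dt+Q^{1/2}dB_t^i,\qquad Y_0\sim\mathcal N(0,\Sigma_0).$$
Given the data, $Y_t$ is a centered Gaussian. Its covariance solves the linear equation
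$$\dot S=(A-\alpha_tK_tH)S+S(A-\alpha_tK_tH)^\top+Q,\qquad S_0=\Sigma_0,$$
which $\Sigma_t$ also solves by (6). Hence $\bar\pi_t=\mathcal N(m_t,\Sigma_t)$. Adding the equations for $m$ and $Y$ gives (4) with $u=0$.

The Gaussian identity $\bar\pi_t(\Sigma_t\nabla\phi)=\bar\pi_t((x-m_t)\phi)$, multiplied by $H/\sigma_w^2$, is the first equation in (8). Replace $\phi$ in that equation by $\frac12(h-\bar h_t)\phi$ and use $\frac12HK_t=\bar\pi_t(g^{\bar\pi_t})/\sigma_w^2$. The result is the second equation in (8) with $u=0$.

So $X^i$ is an admissible FPF, and $\bar\pi$ solves (3) by Proposition 2. It is sub-Gaussian because $m$ and $\Sigma$ are continuous, and Proposition 3 gives uniqueness. ∎
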